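\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\CC}{\mathbf{(CC)}}
\newcommand{\DC}{\mathbf{(DC)}}
\newcommand{\DP}{\mathbf{(DP)}}
\newcommand{\WW}{\mathbf{(W)}}
\title{Stabilizability of linear systems with different observation and feedback periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a linear system on a separable complex Hilbert space, with a bounded control operator, whose state is sampled with period $T$ and fed back through a time-dependent gain. Liu, Wang and Yu characterized its stabilizability by weak observability inequalities when the gain is constant or $T$-periodic, and asked what happens when the gain has another period $\tau$. We extend both characterizations, with exponential stability understood uniformly in the initial sampling time. For trigonometric polynomial gains with frequencies in any additive subgroup of $\mathbb R$, and hence for norm-continuous gains of any period, stabilizability is equivalent to a weak observability inequality with finitely many frequencies. For bounded, strongly measurable, $\tau$-periodic gains, it is equivalent to the inequality with all frequencies in $(2\pi/\tau)\mathbb Z$, provided that $T/\tau$ is rational. For every irrational ratio, this second equivalence fails for the Schr\"odinger equation. Gains of the second kind can stabilize every system that is stabilizable under continuous observation if and only if $\tau/T$ is rational and at least one.
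\end{abstract}

{\bf Keywords.} stabilizability, discrete observation, periodic feedback, weak observability inequalities
\vskip 5pt
{\bf AMS subject classifications.} 93D15, 93D23, 93C57, 93C25

\section{Introduction}
\subsection{Notation}
Set $\mathbb N=\{0,1,\dots\}$ and $\mathbb N^+=\mathbb N\setminus\{0\}$. The integer part of $t$ is $[t]$, the indicator of a set $E$ is $\chi_E$, and $\Gamma_\tau:=(2\pi/\tau)\mathbb Z$ for $\tau>0$. Hilbert spaces are complex and separable. The bounded operators from $Y_1$ to $Y_2$ form the space $\LL(Y_1;Y_2)$, and $\mathrm r(\cdot)$ is the spectral radius. The relation $L_1\equiv L_2$ means that $L_1-L_2$ is compact. Integrals of operator functions are strong integrals, and solutions are mild solutions. The constant $C$ may change from line to line.

\subsection{Stabilizability with two periods}
Let $A$ generate a $C_0$-semigroup $\{S(t)\}_{t\ge0}$ on a Hilbert space $Y$, let $U$ be a Hilbert space, and let $B\in\LL(U;Y)$. The system
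\begin{equation}\label{sys}
y'(t)=Ay(t)+Bu(t)
\end{equation}
is $\CC$-stabilizable, in the terminology of \cite{LWY}, if $A+BK$ generates an exponentially stable semigroup for some $K\in\LL(Y;U)$. By \cite[Theorem 1]{TWX}, this holds exactly when, for some $t_0>0$, $C\ge0$ and $\delta\in(0,1)$,
\begin{equation}\label{cont}
\|S(t_0)^*\varphi\|^2\le C\int_0^{t_0}\|B^*S(t)^*\varphi\|^2dt+\delta\|\varphi\|^2,\qquad\varphi\in Y.
\end{equation}

A \emph{gain} is a bounded map $F:\mathbb R\to\LL(Y;U)$ such that $F(\cdot)y$ is measurable for each $y\in Y$. When the state is observed only at the times $kT$, a gain produces the closed loop
\begin{equation}\label{loop}
y'(t)=Ay(t)+BF(t)\,y([t/T]T).
\end{equation}

\begin{definition}\label{def}
Let $T,\tau>0$. A gain $F$ is $T$-stabilizing if there are $C,\omega>0$ such that, for every $k\in\mathbb N$, every solution of \eqref{loop} on $[kT,\infty)$ satisfies
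\[
\|y(t)\|\le Ce^{-\omega(t-kT)}\|y(kT)\|,\qquad t\ge kT.
\]
The system \eqref{sys} is $\DP_{T,\tau}$-stabilizable if it has a $\tau$-periodic $T$-stabilizing gain.
\end{definition}

For an additive subgroup $\Gamma$ of $\mathbb R$, let $\mathcal P_\Gamma$ be the set of gains $\sum_{\nu\in\Lambda}e^{\ii\nu t}F_\nu$ with $\Lambda\subset\Gamma$ finite and $F_\nu\in\LL(Y;U)$.

\begin{remark}\label{remdef}
These notions relate to those of \cite{LWY} as follows.
\begin{itemize}
\item[(a1)] The $\DC_T$-stabilizability of \cite{LWY} means that $\mathcal P_{\{0\}}$ contains a $T$-stabilizing gain. Their $\DP_T$-stabilizability is $\DP_{T,T}$-stabilizability.
\item[(a2)] We require only strong measurability because the periodic gain constructed in \cite{LWY} need not be Bochner measurable in the operator norm. A $\tau$-periodic $T$-stabilizing gain that is Bochner measurable, for instance a norm-continuous one, can be replaced by an element of $\mathcal P_{\Gamma_\tau}$ (see Section \ref{prelim}). Thus we treat both meanings of measurability.
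\item[(a3)] If $T/\tau$ is rational, \eqref{loop} is periodic and it is enough to take $k=0$ in Definition \ref{def}. Otherwise the uniformity in $k$ is an actual requirement, and Theorem \ref{thC}(i) depends on it.
\end{itemize}
\end{remark}

\subsection{Motivation and aim}
Theorems 1.6 and 1.8 of \cite{LWY} characterize $\DC_T$- and $\DP_T$-stabilizability by weak observability inequalities. Remark 1.5(c4) of that paper asks whether anything essential changes when the two periods are unequal. Our aim is to extend these theorems to unequal periods and to answer that question.

For the gains of \cite{LWY}, the map $y(kT)\mapsto y((k+1)T)$ does not depend on $k$, so linear quadratic (LQ) theory applies. When $T/\tau\notin\mathbb N^+$, this map varies with $k$. It cannot be designed separately for each $k$, since the same value $F(t)$ is reused at different positions within the sampling intervals. An LQ feedback need not respect this constraint, and other constructions are needed.

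\subsection{Main results}
Given a countable set $\Lambda\subset\mathbb R$, we say that $\WW_{T,\Lambda}$ holds if there are $N\in\mathbb N^+$, $C\ge0$ and $\delta\in(0,1)$ with
\begin{equation}\label{W}
\|S(NT)^*\varphi\|^2\le C\sum_{j=1}^N\sum_{\nu\in\Lambda}\Big\|\int_{(j-1)T}^{jT}e^{\ii\nu t}B^*S(t)^*\varphi\,dt\Big\|^2+\delta\|\varphi\|^2,\qquad\varphi\in Y.
\end{equation}
The first theorem treats every frequency group. For $\Gamma=\{0\}$ it reduces to the criterion of \cite[Theorem 1.6]{LWY}. Fix a real $\lambda_0$ larger than the growth bound of $S(\cdot)$.

\begin{theorem}\label{thA}
Let $T>0$ and let $\Gamma$ be an additive subgroup of $\mathbb R$. Statements (i) and (ii) below are equivalent, and they imply (iii). If $\Gamma\not\subset\Gamma_T$, all three are equivalent.
\begin{enumerate}
\item[(i)] $\mathcal P_\Gamma$ contains a $T$-stabilizing gain.
\item[(ii)] $\WW_{T,\Lambda}$ holds for some finite set $\Lambda\subset\Gamma$.
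\item[(iii)] There are $t_0>0$, $n\in\mathbb N^+$, $C\ge0$ and $\delta\in(0,1)$ with
\[
\|S(t_0)^*\varphi\|^2\le C\sum_{j=1}^n\|B^*(\lambda_0-A^*)^{-j}\varphi\|^2+\delta\|\varphi\|^2,\qquad\varphi\in Y.
\]
\end{enumerate}
\end{theorem}

The second theorem treats all periodic gains. For $\tau=T$, Parseval's identity turns its inequality into that of \cite[Theorem 1.8]{LWY}.

\begin{theorem}\label{thB}
Let $T,\tau>0$. If \eqref{sys} is $\DP_{T,\tau}$-stabilizable, then $\WW_{T,\Gamma_\tau}$ holds. If $T/\tau$ is rational, the converse is also true.
\end{theorem}

The third theorem shows that the converse does not extend to any irrational ratio.

\begin{theorem}\label{thC}
Let $T/\tau$ be irrational, and let $H\ge0$ be an unbounded self-adjoint operator.
\begin{enumerate}
\item[(i)] If $A=\ii H$ or $A=-\ii H$, then \eqref{sys} is not $\DP_{T,\tau}$-stabilizable for any bounded $B$.
\item[(ii)] For these generators and $B=I$, $\WW_{T,\Gamma_\tau}$ holds.
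\item[(iii)] The system with $A=(\ii H)\oplus(-\ii H)$ and $B=I$ is $\DP_{T,\tau}$-stabilizable.
\end{enumerate}
\end{theorem}

Finally, we determine the pairs of periods for which sampling causes no loss of stabilizability.

\begin{corollary}\label{cor}
For all $T,\tau>0$, $\DP_{T,\tau}$-stabilizability implies $\CC$-stabilizability. The converse holds for every system \eqref{sys} if and only if $\tau/T\in\mathbb Q\cap[1,\infty)$.
\end{corollary}

\begin{remark}
We comment on the scope of these results.
\begin{itemize}
\item[(b1)] Theorems \ref{thA} and \ref{thB} assume no compactness, spectral decomposition or controllability. Their proofs also work in real spaces (Remark \ref{real}).
\item[(b2)] Statement (iii) of Theorem \ref{thA} involves neither $T$ nor $\Gamma$. Hence all pairs $(T,\Gamma)$ with $\Gamma\not\subset\Gamma_T$ stabilize the same systems.
\item[(b3)] Observability inequalities such as \eqref{W} pass from an orthogonal sum of systems to each summand. By Theorem \ref{thC}(i) and (iii), no condition with this property can characterize $\DP_{T,\tau}$-stabilizability for all systems when $T/\tau$ is irrational.
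\item[(b4)] Theorem \ref{thD} gives a large class of systems for which $\WW_{T,\Gamma_\tau}$ is sufficient at every ratio. We do not obtain a criterion for general strongly measurable gains at irrational ratios. In particular, we do not know whether $\WW_{T,\Gamma_\tau}$ is then sufficient for real systems.
\end{itemize}
\end{remark}

\subsection{Related work}
\begin{itemize}
\item The closest work is \cite{LWY}. For weak observability under continuous observation, see \cite{TWX,LWXY}.
\item Sampled-data stabilization with a hold that is synchronized with the sampler is studied in \cite{Kab,RT,LRT,Log}. Samplers and holds with unrelated rates appear in finite dimensions in \cite{Vou}, with time-varying dynamic controllers. To our knowledge, the question of \cite{LWY} has not been answered before.
\item Lemma \ref{disc} collects known discrete-time facts; compare \cite{Zab,Tak,LWY}. The cases $\Gamma\subset\Gamma_T$ and $T/\tau\in\mathbb N^+$ of our theorems follow quickly from it.
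\item Three ideas are borrowed from other settings. The proof of Theorem \ref{thB} uses a compactness--uniqueness argument as in \cite{BLR}. It also uses signalling through the plant, which is familiar in decentralized control \cite{KHY}. The proof of Theorem \ref{thC}(i) is modelled on Herman's lower bound for Lyapunov exponents \cite{Her}.
\end{itemize}

\subsection{Organization of this paper}
Three lemmas are established in Section 2. The main results are proved in Section 3, and consequences and examples follow in Section 4.

\section{Preliminary}\label{prelim}
Fix $T>0$, and put $\Phi:=S(T)$ and $D_\nu:=\int_0^Te^{\ii\nu t}S(T-t)B\,dt$ for $\nu\in\mathbb R$. Then
\begin{equation}\label{Dnu}
\|D_\nu^*(\Phi^*)^{j-1}\varphi\|=\Big\|\int_{(j-1)T}^{jT}e^{\ii\nu t}B^*S(t)^*\varphi\,dt\Big\|.
\end{equation}
A sequence $(M_k)_{k\in\mathbb N}$ in $\LL(Y)$ is called \emph{stable} if there are $C\ge1$ and $\kappa\in(0,1)$ such that $\|M_{k+m-1}\cdots M_k\|\le C\kappa^m$ for all $k,m$. Since gains are bounded, $F$ is $T$-stabilizing exactly when
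\begin{equation}\label{Mk}
M_k=\Phi+\int_{kT}^{(k+1)T}S((k+1)T-t)BF(t)\,dt
\end{equation}
is a stable sequence. Every sequence satisfies the telescoping identity
\begin{equation}\label{duh}
M_{N-1}\cdots M_0=\Phi^N+\sum_{k=0}^{N-1}\Phi^{N-1-k}(M_k-\Phi)M_{k-1}\cdots M_0.
\end{equation}

We use three published results on Hilbert space operators.
\begin{itemize}
\item Douglas' lemma \cite{Dou}: if $\|L_1^*\varphi\|\le\|L_2^*\varphi\|$ for all $\varphi$, then $L_1=L_2L$ for a contraction $L$.
\item Zabczyk's theorem \cite[Theorems 6.1 and 6.2]{Zab}: if each initial state of $y_{k+1}=\Phi y_k+Dv_k$ admits a control with $\sum_k(\|y_k\|^2+\|v_k\|^2)<\infty$, then the LQ feedback $K$ is bounded and $\mathrm r(\Phi+DK)<1$.
\item Allan's theorem \cite{All} (see also \cite{Iva}): a holomorphic operator function on a planar domain whose values are all surjective has a holomorphic right inverse.
\end{itemize}

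\begin{lemma}\label{disc}
Let $V$ be a Hilbert space. For any $\Phi\in\LL(Y)$ and $D\in\LL(V;Y)$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\mathrm r(\Phi+DK)<1$ for some $K\in\LL(Y;V)$.
\item[(ii)] $\|\Phi^N-\sum_{j=0}^{N-1}\Phi^jDL_j\|<1$ for some $N\in\mathbb N^+$ and $L_j\in\LL(Y;V)$.
\item[(iii)] For some $N\in\mathbb N^+$, $C\ge0$ and $\delta\in(0,1)$,
$\|\Phi^{*N}\varphi\|^2\le C\sum_{j=0}^{N-1}\|D^*\Phi^{*j}\varphi\|^2+\delta\|\varphi\|^2$ on $Y$.
\item[(iv)] For some $C$, $\|\varphi\|\le C(\|(I-z\Phi^*)\varphi\|+\|D^*\varphi\|)$ for all $\varphi\in Y$ and $|z|\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Taking adjoints and using Young's inequality gives (ii)$\Rightarrow$(iii). Douglas' lemma for the row operator $[\sqrt CD,\dots,\sqrt C\Phi^{N-1}D,\sqrt\delta I]$ gives the converse. Under (ii), a control of $N$ steps that depends boundedly on the state reduces the norm by a fixed factor. Repeating it gives a finite cost, so (i) holds. Under (i), the inverses of $I-z(\Phi+DK)^*$ are uniformly bounded for $|z|\le1$, which gives (iv).

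Under (iv), $[I-z\Phi,\,zD]$ is onto for $|z|\le1$, and hence on a larger open disc. On that disc it has a holomorphic right inverse, with components $\sum_jX_jz^j$ and $\sum_jV_jz^j$. Comparing coefficients gives $X_0=I$ and $X_{j+1}=\Phi X_j-DV_j$. Since $\|X_N\|\to0$, (ii) follows.
\end{proof}

Stability tolerates large errors if they are rare.

\begin{lemma}\label{robust}
For every stable sequence $(M_k^0)$ there is $\varepsilon_0>0$ with the following property. Let $b\ge e$, $\alpha\ge0$ and $C_0\ge0$, with $\alpha\log b\le\varepsilon_0$. Suppose that $\|M_k\|\le b$ for all $k$ and that, for every $m$, at most $\alpha m+C_0$ of any $m$ consecutive indices satisfy $\|M_k-M_k^0\|>\varepsilon_0$. Then $(M_k)$ is stable.
\end{lemma}
\begin{proof}
Let $C,\kappa$ be the constants of $(M_k^0)$, and put $|y|_k:=\sup_{m\ge0}\kappa^{-m}\|M^0_{k+m-1}\cdots M_k^0y\|$. Then $\|y\|\le|y|_k\le C\|y\|$ and $|M_k^0y|_{k+1}\le\kappa|y|_k$. With $\kappa_1:=(1+\kappa)/2$, choose $\varepsilon_0$ so that $\kappa+C\varepsilon_0\le\kappa_1$ and $\kappa_1(2Ce)^{\varepsilon_0}<1$. From $|\cdot|_k$ to $|\cdot|_{k+1}$, the norm of $M_k$ is at most $Cb$ at the exceptional indices and at most $\kappa_1$ at the others. Thus
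\[
\|M_{k+m-1}\cdots M_k\|\le C\kappa_1^m(2Cb)^{\alpha m+C_0}\le C(2Cb)^{C_0}\big(\kappa_1(2Ce)^{\varepsilon_0}\big)^m.\qedhere
\]
\end{proof}

In particular, stability survives uniformly small perturbations. The Fej\'er means of a Bochner measurable $\tau$-periodic gain converge to it in $L^1(0,\tau;\LL(Y;U))$. This proves the assertion in Remark \ref{remdef}(a2).

\begin{lemma}\label{select}
Let $\Psi_1(z),\dots,\Psi_q(z)$ be bounded operators from $Y$ to a Hilbert space, norm continuous on $\{|z|\le1\}$. Suppose that $\Psi(z,a):=\sum_ja_j\Psi_j(z)$ is noncompact whenever $|z|\le1$ and $a\in\mathbb C^q\setminus\{0\}$. Then there are $P\in\LL(Y;\ell^2)$ and $C>0$ such that
\[
\|c\|\le C\Big\|\sum_{j=1}^q\Psi_j(z)P^*c_j\Big\|,\qquad |z|\le1,\quad c=(c_j)\in(\ell^2)^q.
\]
\end{lemma}
\begin{proof}
On the compact set $\{(z,a):|z|\le1,\ |a|=1\}$, the distance from $\Psi(z,a)$ to the compact operators is at least some $3\gamma>0$. Choose points $\xi_1,\dots,\xi_m$ of this set so that each value of $\Psi$ on it lies within $\gamma$ of some $\Psi(\xi_l)$. Every closed subspace of finite codimension contains, for each $l$, a unit vector $x$ with $\|\Psi(\xi_l)x\|\ge2\gamma$.

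We can therefore choose orthonormal vectors $x_1,x_2,\dots$ inductively so that $\|\Psi(\xi_l)x_{nm+l}\|\ge2\gamma$ for $n\in\mathbb N$ and $1\le l\le m$, and
\[
|\langle\Psi(z,a)x_i,\Psi(z,a')x_j\rangle|\le\gamma^24^{-j}\qquad(i<j,\ |z|\le1,\ |a|=|a'|=1).
\]
Indeed, the vectors $\Psi(z,a')^*\Psi(z,a)x_i$ with $i<j$ form a compact set, and we take $x_j$ orthogonal to a finite $\gamma^24^{-j}$-net of it.

Let $P^*$ be the isometry that sends the $n$th basis vector of $\ell^2(\mathbb N)$ to $m^{-1/2}\sum_{l=1}^mx_{nm+l}$. For finitely supported $c$, put $c(n):=(c_j(n))_j\in\mathbb C^q$. Then
\[
\sum_j\Psi_j(z)P^*c_j=m^{-1/2}\sum_{n,l}\Psi(z,c(n))x_{nm+l}.
\]
Expand the squared norm of the last sum. For each $n$, some diagonal term is at least $\gamma^2|c(n)|^2$. The off-diagonal terms have total modulus at most $2\gamma^2\|c\|^2\sum_j(j-1)4^{-j}=\frac29\gamma^2\|c\|^2$. This proves the estimate for finitely supported $c$, and density gives it for all $c$.
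\end{proof}

\section{Proofs of main theorems}
\subsection{Proof of Theorem \ref{thA}}\label{pfA}

\noindent\emph{Step 1. (i)$\Rightarrow$(ii), and the converse when $\Gamma\subset\Gamma_T$.}

Let $\Lambda$ be finite. By \eqref{Dnu}, $\WW_{T,\Lambda}$ is statement (iii) of Lemma \ref{disc} for $\Phi$ and the row operator $[D_\nu]_{\nu\in\Lambda}$. The gain $\sum_{\nu\in\Lambda}e^{\ii\nu t}F_\nu$ gives
\[
M_k=\Phi+\sum_{\nu\in\Lambda}e^{\ii\nu kT}D_\nu F_\nu.
\]
If this sequence is stable, \eqref{duh} yields statement (ii) of that lemma, so $\WW_{T,\Lambda}$ holds. If $\Gamma\subset\Gamma_T$, all factors $e^{\ii\nu kT}$ equal $1$, and the lemma also gives the converse.

\medskip\noindent\emph{Step 2. A reformulation of (iii), and (ii)$\Rightarrow$(iii).}

Put $J:=(\lambda_0-A)^{-1}$. Let $\RR$ be the norm closure of the set of finite sums $\sum_{j\ge2}J^jBL_j$ with $L_j\in\LL(Y;U)$. It is a right ideal of $\LL(Y)$.

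Choose $\omega_0<\lambda_0$ with $\|S(t)\|\le Ce^{\omega_0t}$. The functions $t^{j-1}e^{-\lambda_0t}$, $j\ge2$, span a dense subspace of $L^1((0,\infty),e^{\omega_0t}dt)$. Indeed, the Laplace transform of an annihilating function has all derivatives of positive order equal to zero at $\lambda_0$, so it is constant and hence zero. Since $(j-1)!\,J^j=\int_0^\infty t^{j-1}e^{-\lambda_0t}S(t)\,dt$, we get $\int_0^\infty f(t)S(t)BL\,dt\in\RR$ for every $f$ in this weighted space and every $L\in\LL(Y;U)$. In particular,
\[
JBL\in\RR,\qquad D_\nu L\in\RR,\qquad S(t)\RR\subset\RR.
\]

Let $d(t):=\operatorname{dist}(S(t),\RR)$. For $X,X'\in\RR$ we have $(S(t)-X)(S(s)-X')\in S(t+s)+\RR$, so $d(t+s)\le d(t)d(s)$. By Douglas' lemma and Young's inequality, (iii) holds exactly when $d(t_0)<1$ for some $t_0>0$. Since $d$ is locally bounded,
\begin{equation}\label{dzero}
\text{(iii)}\iff d(t)\to0\ \text{ as }t\to\infty.
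\end{equation}
Under (ii), Lemma \ref{disc} gives $d(NT)<1$ for some $N$, and (iii) follows.

It remains to deduce (i) from (iii) when $\Gamma\not\subset\Gamma_T$. Choose $\tau>0$ with $2\pi/\tau\in\Gamma\setminus\Gamma_T$. Then $\Gamma_\tau\subset\Gamma$ and $T\notin\tau\mathbb Z$. By Remark \ref{remdef}(a2), it suffices to find a smooth $\tau$-periodic $T$-stabilizing gain.

\medskip\noindent\emph{Step 3. A stable model sequence.}

By \eqref{dzero}, $\|\Phi^N-X\|<1$ for some $N\in\mathbb N^+$ and $X\in\RR$. Lemma \ref{disc} for the pair $(\Phi,X)$ gives $X'\in\RR$ with $\mathrm r(\Phi+X')<1$. For the rest of this proof, give $Y$ the equivalent Hilbert norm $(\sum_{j\ge0}\|(\Phi+X')^jy\|^2)^{1/2}$. In this norm $\|\Phi+X'\|<1$, so $d(mT)\le d(T)^m<1$ for all $m\ge1$.

Choose $a$ with $0<2a<\operatorname{dist}(T,\tau\mathbb Z)$ and $a/\tau$ irrational, and put $\mathcal I:=[-a,a)+\tau\mathbb Z$. Call $k\in\mathbb N$ a \emph{visit} if $kT\in\mathcal I$. Consecutive visits differ by at least $2$. They differ by at most some $m_0$, because the rotation by $T$ on $\mathbb R/\tau\mathbb Z$ is periodic or minimal.

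Take $n\ge2$ so large that, with $\mathcal K:=[J^2B,\dots,J^nB]$, there are bounded $L_m$ with $\|\Phi^m-\mathcal KL_m\|<1$ for $1\le m\le m_0$. Let $E$ be the spectral projection of $\mathcal K\mathcal K^*$ for $[\varepsilon^2,\infty)$. Then $E=\mathcal KL$ for a bounded $L$, and $\|(I-E)\mathcal K\|\le\varepsilon$. Fix $\varepsilon>0$ so small that
\begin{equation}\label{proj}
\|(I-E)\Phi^m\|<1,\qquad1\le m\le m_0.
\end{equation}
Define
\[
M_k^0:=\Phi+\chi_{\mathcal I}((k+1)T)E-\chi_{\mathcal I}(kT)\Phi E.
\]
If $k$ and $k+m$ are consecutive visits, then $M^0_{k+m-1}\cdots M_k^0=(\Phi+E)\Phi^{m-1}(I-E)$. Since $(I-E)(\Phi+E)=(I-E)\Phi$, \eqref{proj} shows that $(M_k^0)$ is stable. Let $\varepsilon_0$ be given by Lemma \ref{robust}.

\medskip\noindent\emph{Step 4. Stabilization with the control operator $B_0:=J^nB$.}

The operators $A^jB_0$, $0\le j\le n$, are bounded. Since $E=\mathcal KL$, we can write $E=\sum_{j=0}^{n-2}A^jB_0L_j'$ with bounded $L_j'$. Hence $AE$ and $A^2E$ are bounded, and $S(\cdot)E$ and $S(\cdot)AE$ are Lipschitz on $[0,T]$ in the operator norm. The product rule for $\chi_{\mathcal I}(t)S((k+1)T-t)E$ gives
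\[
M_k^0-\Phi=\int_{(kT,(k+1)T]}S((k+1)T-t)\big(E\,d\chi_{\mathcal I}(t)-\chi_{\mathcal I}(t)AE\,dt\big).
\]

We replace the $dt$ integral by a Riemann sum. For odd $p\in\mathbb N^+$, put $t_l:=a(2l-p)/p$ for $0\le l\le p$, and $\Sigma:=\{t_0,\dots,t_p\}+\tau\mathbb Z$. Define $E_s$ for $s\in\Sigma$, with period $\tau$, by
\[
E_{t_0}:=E,\qquad E_{t_p}:=-E,\qquad E_{t_l}:=-\frac{2a}{p}AE\quad(0<l<p).
\]
The error of the Riemann sum is $O(1/p)$ uniformly in $k$. Fix $p$ so that
\begin{equation}\label{riemann}
\Big\|M_k^0-\Phi-\sum_{s\in\Sigma\cap(kT,(k+1)T]}S((k+1)T-s)E_s\Big\|\le\frac{\varepsilon_0}2,\qquad k\in\mathbb N.
\end{equation}
Write $E_s=\sum_{j=0}^{n-1}A^jB_0L_{s,j}$, with $L_{s+\tau,j}=L_{s,j}\in\LL(Y;U)$. Take $0\le\phi\in C_c^\infty(-1,1)$ with integral $1$, let $\phi_\eta:=\eta^{-1}\phi(\cdot/\eta)$ for $0<\eta<1$, and define the smooth $\tau$-periodic gain
\[
F_0(t):=\sum_{s\in\Sigma}\sum_{j=0}^{n-1}\phi_\eta^{(j)}(t-s)L_{s,j}.
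\]
Let $\widetilde M_k$ be given by \eqref{Mk} with $B_0,F_0$ in place of $B,F$. Then $\|\widetilde M_k\|\le C\eta^{-n}$. Call $k$ \emph{good} if $kT$ and $(k+1)T$ are both at distance at least $\eta$ from $\Sigma$. For good $k$, integration by parts produces no boundary terms, and
\[
\widetilde M_k=\Phi+\sum_{s\in\Sigma\cap(kT,(k+1)T]}\int_{s-\eta}^{s+\eta}\phi_\eta(t-s)S((k+1)T-t)E_s\,dt.
\]
By \eqref{riemann}, $\|\widetilde M_k-M_k^0\|\le\varepsilon_0/2+C\eta$ for good $k$.

If $T/\tau$ is rational, all indices are good for small $\eta$, since each $t_l/\tau$ is irrational. If $T/\tau$ is irrational, $k$ fails to be good only when $kT$ lies, modulo $\tau$, in one of $2(p+1)$ arcs of length $2\eta$. An irrational rotation is equidistributed uniformly in the starting point. So at most $C\eta m+C(\eta)$ of any $m$ consecutive indices fail to be good, with $C$ independent of $\eta$. Since $\eta\log(C\eta^{-n})\to0$, Lemma \ref{robust} shows in both cases that $(\widetilde M_k)$ is stable for small $\eta$. Fix such an $\eta$.

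\medskip\noindent\emph{Step 5. Return to $B$.}

Let $F(t):=F_0(t)J^n$, and define $M_k$ by \eqref{Mk}. Then $J^nM_k=\widetilde M_kJ^n$. Thus there are $C$ and $\kappa\in(0,1)$ such that every solution of $y_{k+1}=M_ky_k$, $k\ge k_0$, satisfies
\begin{equation}\label{weakdecay}
\|J^ny_k\|\le C\kappa^{k-k_0}\|y_{k_0}\|,\qquad\|y_{k+1}-\Phi y_k\|\le C\|J^ny_k\|.
\end{equation}
Put $R_\mu:=\mu^n(\mu-A)^{-n}$. As $\mu\to+\infty$, these operators stay bounded. Also $\|(I-R_\mu)J\|\to0$, because $(I-\mu(\mu-A)^{-1})J=-(\mu-A)^{-1}AJ$. Hence $\|(I-R_\mu)X\|\to0$ for each $X\in\RR$. By \eqref{dzero}, we can choose first $N$ and then $\mu$ so that $\|(I-R_\mu)\Phi^N\|\le1/2$. Since $R_\mu$ commutes with $\Phi$ and $\|R_\mu y\|\le C\|J^ny\|$,
\[
\|\Phi^Ny\|\le\tfrac12\|y\|+C\|J^ny\|,\qquad y\in Y.
\]
With \eqref{weakdecay}, this gives $\|y_{k+N}\|\le\frac12\|y_k\|+C\kappa^{k-k_0}\|y_{k_0}\|$. Therefore $(M_k)$ is stable, and (i) holds.\qed

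\subsection{Proof of Theorem \ref{thB}}\label{pfB}
Let $\UU:=L^2(\mathbb R/\tau\mathbb Z;U)$, and set
\[
Du:=\int_0^TS(T-t)Bu(t)\,dt,\qquad(\sigma u)(t):=u(t+T),\qquad u\in\UU.
\]
Parseval's identity gives $\|D^*\varphi\|^2=\tau^{-1}\sum_{\nu\in\Gamma_\tau}\|D_\nu^*\varphi\|^2$. So $\WW_{T,\Gamma_\tau}$ is statement (iii) of Lemma \ref{disc} for $(\Phi,D)$. A $\tau$-periodic gain $F$ defines $\bF\in\LL(Y;\UU)$ by $\bF y=F(\cdot)y$, and \eqref{Mk} becomes
\begin{equation}\label{Msigma}
M_k=\Phi+D\sigma^k\bF.
\end{equation}
The necessity of $\WW_{T,\Gamma_\tau}$ now follows from \eqref{duh} and Lemma \ref{disc}.

Conversely, assume $\WW_{T,\Gamma_\tau}$, and let $T=ph$ and $\tau=qh$ with coprime $p,q\in\mathbb N^+$. Then $\sigma^q=I$.

\medskip\noindent\emph{Step 1. It suffices to find any $\bF\in\LL(Y;\UU)$ that makes \eqref{Msigma} stable.}

Let $\mathbf Du:=(D\sigma^ku)_{k=0}^{q-1}\in Y^q$ and $\bF_\varepsilon:=\mathbf D^*(\varepsilon+\mathbf D\mathbf D^*)^{-1}\mathbf D\bF$. The spectral theorem gives $\|\mathbf D(\bF-\bF_\varepsilon)\|\le\frac12\sqrt\varepsilon\|\bF\|$. By Lemma \ref{robust}, $\bF_\varepsilon$ also gives a stable sequence when $\varepsilon>0$ is small. Moreover, $\bF_\varepsilon$ comes from a gain, because it is a finite sum of operators $\sigma^{-k}D^*L_k$ with $L_k\in\LL(Y)$, and
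\[
(D^*\varphi)(t)=\sum_{s\in(t+\tau\mathbb Z)\cap[0,T)}B^*S(T-s)^*\varphi.
\]

\medskip\noindent\emph{Step 2. Decomposition of the control space.}

Below, $\zeta$ and $\zeta'$ range over the $q$th roots of unity. The space $\UU$ is the orthogonal sum of the spaces $\UU_\zeta:=\{u:u(\cdot+h)=\zeta u\}$, and $\sigma=\zeta^p$ on $\UU_\zeta$. Write $D^\zeta:=D|_{\UU_\zeta}$. For $0<s\le h$, put
\[
G_\zeta:=\sum_{j=0}^{p-1}\bar\zeta^{\,j}S((p-1-j)h)^*,\qquad
O_\zeta^s\varphi:=B^*S(\cdot)^*G_\zeta\varphi\in L^2(0,s;U),\qquad O_\zeta:=O_\zeta^h.
\]
The following identities hold; the first comes from splitting $[0,T]$ into $p$ intervals of length $h$:
\begin{equation}\label{ident}
\|(D^\zeta)^*\varphi\|=q^{-1/2}\|O_\zeta\varphi\|,\qquad
O_\zeta G_{\zeta'}=O_{\zeta'}G_\zeta,\qquad
G_\zeta(S(h)^*-\bar\zeta)=\Phi^*-\bar\zeta^{\,p}.
\end{equation}
Since $B$ is bounded,
\begin{equation}\label{slack}
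\|O_\zeta\varphi\|\le\|O_\zeta^s\varphi\|+C\sqrt{h-s}\,\|\varphi\|.
\end{equation}
By Lemma \ref{disc}, we can fix $K$ and $r$ with $\mathrm r(\Phi+DK)<r<1$. The inverses of $I-z(\Phi+DK)^*$ are uniformly bounded for $|z|\le1/r$. By \eqref{ident} and \eqref{slack}, there is therefore $h_0\in(0,h)$ such that
\begin{equation}\label{hautus}
\|\varphi\|\le C\Big(\|(I-z\Phi^*)\varphi\|+\sum_\zeta\|O_\zeta^{h_0}\varphi\|\Big),\qquad\varphi\in Y,\quad|z|\le1/r.
\end{equation}
We distinguish two cases, according to whether the following condition holds:
\begin{equation}\label{degen}
\text{for each $\zeta$ there is $\mu_\zeta$ with $\mu_\zeta^q=1$ and }O_\zeta\Phi^*\equiv\mu_\zeta O_\zeta.
\end{equation}
If it holds, we cancel the unstable part of the state in one sampling interval (Step 3). If it fails, we use part of the state as a memory (Steps 4--6).

\medskip\noindent\emph{Step 3. The case where \eqref{degen} holds.}

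By \eqref{ident} and \eqref{degen}, $(\Phi^q-I)D$ is compact. On the domain $\Omega:=\{\lambda:|\lambda|>r,\ \lambda^q\ne1\}$, put $X_\lambda:=(\lambda-\Phi-DK)^{-1}$. Then
\[
(\lambda-\Phi)\Big(\sum_{j=0}^{q-1}\lambda^{q-1-j}\Phi^j+(\Phi^q-I)X_\lambda\Big)=(\lambda^q-1)I+(\Phi^q-I)DKX_\lambda.
\]
The right side is invertible for large $|\lambda|$. By the analytic Fredholm theorem, it is invertible outside a set with no accumulation point in $\Omega$. On the complement of this set in $\Omega$, which is connected, $\lambda-\Phi$ is onto. The dimension of its kernel is locally constant there and vanishes for large $|\lambda|$, so $\lambda-\Phi$ is invertible there. Thus the spectrum of $\Phi$ in $\{|\lambda|>r\}$ is at most countable, and it misses some circle $|\lambda|=r_1$ with $r<r_1<1$.

Let $\Pi$ be the Riesz projection of $\Phi$ for the spectrum outside this circle. It commutes with every $S(t)$. On $Y_+:=\operatorname{Ran}\Pi^*$ we have $\|\Phi^{*N}\varphi\|\ge cr_1^N\|\varphi\|$ for some $c>0$ and all $N$. On the other hand, \eqref{duh} for the constant sequence $\Phi+DK$ gives
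\[
\|\Phi^{*N}\varphi\|\le Cr^N\|\varphi\|+C\sum_{j=0}^{N-1}\|D^*\Phi^{*j}\varphi\|,
\]
with $C$ independent of $N$. Take $N$ large and use \eqref{ident}, \eqref{degen} and \eqref{slack}. We obtain a compact operator $\mathcal C$ and $h_1\in[h_0,h)$ such that
\begin{equation}\label{peetre}
\|\varphi\|\le C\sum_\zeta\|O_\zeta^s\varphi\|+\|\mathcal C\varphi\|,\qquad\varphi\in Y_+,\quad h_1\le s\le h.
\end{equation}

For these $s$, the spaces $\mathcal N_s:=Y_+\cap\bigcap_\zeta\ker O_\zeta^s$ are finite dimensional and nonincreasing in $s$. So $\mathcal N_s=\mathcal N_{s'}$ for some $h_1\le s<s'\le h$. For $0\le t\le s'-s$ we have $S(t)^*\mathcal N_{s'}\subset\mathcal N_s$. Hence $\mathcal N_s$ is invariant under the whole adjoint semigroup. If it were nonzero, it would contain an eigenvector of $\Phi^*$ with an eigenvalue $\lambda$, $|\lambda|>r_1$. This contradicts \eqref{hautus} at $z=1/\lambda$. Thus $\mathcal N_h=\{0\}$.

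It follows that $\|\varphi\|\le C\|D^*\varphi\|$ on $Y_+$. Otherwise there would be unit vectors $\varphi_n\in Y_+$ with $D^*\varphi_n\to0$. They would tend weakly to zero, because $\mathcal N_h=\{0\}$, and this contradicts \eqref{peetre}. Douglas' lemma now gives $L\in\LL(Y;\UU)$ with $\Pi=\Pi DL$.

Set $\bF:=-L\Phi\Pi$. Then $\Pi M_k=0$ whenever $q$ divides $k$, and every $M_k$ equals $\Phi$ on $\ker\Pi$. Within $q$ steps, each trajectory enters the $\Phi$-invariant space $\ker\Pi$, on which $\Phi$ has spectral radius less than $1$. Hence \eqref{Msigma} is stable.

\medskip\noindent\emph{Step 4. A noncompactness property when \eqref{degen} fails.}

From now on, assume that \eqref{degen} fails. For $|z|\le1$ and $a=(a_\zeta)\in\mathbb C^q$, define operators from $Y$ to $Y\times L^2(0,h;U)^q$ by
\[
\mathcal H_z\varphi:=\big((I-z\Phi^*)\varphi,\ (O_\zeta\varphi)_\zeta\big),\qquad
\mathcal V_{z,a}\varphi:=\big(-za_1\Phi^*\varphi,\ (a_\zeta O_\zeta\varphi)_\zeta\big).
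\]
By \eqref{hautus}, $\mathcal H_z$ is uniformly bounded below. Put $\mathcal H_z^\dagger:=(\mathcal H_z^*\mathcal H_z)^{-1}\mathcal H_z^*$ and
\[
\Psi(z,a):=(I-\mathcal H_z\mathcal H_z^\dagger)\mathcal V_{z,a}.
\]
This operator is linear in $a$ and norm continuous in $z$. We claim that it is noncompact for $a\ne0$.

Suppose that $\Psi(z,a)$ is compact for some $z$ and some $a\ne0$. Then $L:=\mathcal H_z^\dagger\mathcal V_{z,a}$ satisfies
\begin{equation}\label{Lrel}
(I-z\Phi^*)L\equiv-za_1\Phi^*,\qquad O_\zeta L\equiv a_\zeta O_\zeta\quad\text{for all }\zeta.
\end{equation}
Let $0\le t\le h-h_0$ and $X:=LS(t)^*-S(t)^*L$. The first relation gives $(I-z\Phi^*)X\equiv0$. Restricting the second to the time intervals $(0,h_0)$ and $(t,t+h_0)$ gives
\[
O_\zeta^{h_0}LS(t)^*\equiv a_\zeta O_\zeta^{h_0}S(t)^*\equiv O_\zeta^{h_0}S(t)^*L.
\]
So $O_\zeta^{h_0}X\equiv0$, and \eqref{hautus} shows that $X$ is compact. By the semigroup property, $L$ commutes modulo compact operators with every $S(t)^*$, and thus with $\Phi^*$ and every $G_\zeta$.

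If all $a_\zeta$ are equal, then $a_1\ne0$, and \eqref{Lrel} gives
\[
-a_1O_\zeta\equiv O_\zeta(I-z\Phi^*)(L-a_1)\equiv O_\zeta(L-a_1)(I-z\Phi^*)\equiv0.
\]
So every $O_\zeta$ is compact, and \eqref{degen} holds. If the $a_\zeta$ are not all equal, choose for each $\zeta$ some $\zeta'$ with $a_{\zeta'}\ne a_\zeta$. Then
\[
a_\zeta O_\zeta G_{\zeta'}\equiv O_\zeta G_{\zeta'}L=O_{\zeta'}G_\zeta L\equiv a_{\zeta'}O_{\zeta'}G_\zeta=a_{\zeta'}O_\zeta G_{\zeta'}.
\]
So $O_\zeta G_{\zeta'}$ is compact, and the last identity in \eqref{ident} gives \eqref{degen} again. Both cases contradict our assumption, which proves the claim.

\medskip\noindent\emph{Step 5. Stabilization that leaves part of the state unused.}

Let $P\in\LL(Y;\ell^2)$ be given by Lemma \ref{select} for $\Psi$. For $\varphi\in Y$, $c=(c_\zeta)\in(\ell^2)^q$ and $|z|\le1$,
\begin{equation}\label{HP}
\|\varphi\|+\|c\|\le C\Big(\|\varphi-z\Phi^*(\varphi-P^*c_1)\|+\sum_\zeta\|(D^\zeta)^*(\varphi-P^*c_\zeta)\|\Big).
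\end{equation}
To see this, let $(e_\zeta)$ be the standard basis of $\mathbb C^q$. The bracket is comparable to the norm of $\mathcal H_z\varphi-\sum_\zeta\mathcal V_{z,e_\zeta}P^*c_\zeta$. Applying the orthogonal projection $I-\mathcal H_z\mathcal H_z^\dagger$ to this vector bounds $\|c\|$. The lower bound for $\mathcal H_z$ then bounds $\|\varphi\|$.

Taking $z=0$ and $\varphi=0$ in \eqref{HP} shows that each $PD^\zeta$ is onto. Let $Q_\zeta\in\LL(\ell^2;\UU_\zeta)$ be a right inverse, and put
\[
\widetilde\Phi:=\Phi-DQ_1P\Phi,\qquad\UU^0:=\bigoplus_\zeta\ker(PD^\zeta),\qquad\widetilde D:=D|_{\UU^0}.
\]
Then $P\widetilde\Phi=0$, $P\widetilde D=0$ and $\sigma\UU^0=\UU^0$. For $c_\zeta:=Q_\zeta^*(D^\zeta)^*\varphi$, we have
\[
\Phi^*(\varphi-P^*c_1)=\widetilde\Phi^*\varphi,\qquad
(D^\zeta)^*(\varphi-P^*c_\zeta)=\big(D^\zeta(I-Q_\zeta PD^\zeta)\big)^*\varphi.
\]
The last vector has norm at most $C\|\widetilde D^*\varphi\|$, since $I-Q_\zeta PD^\zeta$ maps $\UU_\zeta$ into $\UU^0$. Thus \eqref{HP} gives statement (iv) of Lemma \ref{disc} for $(\widetilde\Phi,\widetilde D)$. Consequently there is $K_0\in\LL(Y;\UU^0)$ with
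\begin{equation}\label{K0}
\mathrm r(\widetilde\Phi+DK_0)<1.
\end{equation}
Finally, for $x=(x_l)_{l\in\mathbb Z/q\mathbb Z}\in(\ell^2)^q$, set $Qx:=q^{-1}\sum_{\zeta,l}\zeta^{-pl}Q_\zeta x_l$. Since $p$ and $q$ are coprime,
\begin{equation}\label{write}
PD\sigma^kQx=x_k,\qquad k\in\mathbb Z/q\mathbb Z.
\end{equation}

\medskip\noindent\emph{Step 6. Construction of the feedback.}

We will store in $Py_k$ a small copy of an approximation to $y_k$, in a subspace that identifies $k$ modulo $q$. A single operator $\bF$ can then compensate for the shift $\sigma^k$ in \eqref{Msigma}.

Since $Y$ is separable, there are linear isometries $\iota_l:Y\to\ell^2$, $l\in\mathbb Z/q\mathbb Z$, with mutually orthogonal ranges. For $0<\varepsilon<1$, define in turn
\begin{gather*}
\bF_{\rm read}:=\varepsilon^{-1}\sum_l\sigma^{-l}K_0\iota_l^*P,\qquad
\Theta_l:=\widetilde\Phi+D\sigma^l\bF_{\rm read},\\
\bF_{\rm write}\,y:=\varepsilon Q\big((\iota_{l+1}\Theta_ly)_l\big),\qquad
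\bF:=-Q_1P\Phi+\bF_{\rm read}+\bF_{\rm write}.
\end{gather*}
Since $\sigma Q_1=Q_1$, we have $M_k=\Theta_k+D\sigma^k\bF_{\rm write}$. Step 5 gives $P\Theta_k=0$, so \eqref{write} yields
\[
PM_k=\varepsilon\iota_{k+1}\Theta_k.
\]
Let $y_{k+1}=M_ky_k$ for $k\ge k_0$, with $y_{k_0}$ arbitrary. For $k>k_0$, put $w_k:=\Theta_{k-1}y_{k-1}$ and $v_k:=y_k-w_k$. Then $Py_k=\varepsilon\iota_kw_k$, and therefore
\[
\bF_{\rm read}\,y_k=\sigma^{-k}K_0w_k,\qquad
\Theta_ly_k=\widetilde\Phi y_k+D\sigma^{l-k}K_0w_k.
\]
The factor $\varepsilon^{-1}$ has cancelled. Since $v_{k+1}=D\sigma^k\bF_{\rm write}\,y_k$, we obtain
\[
w_{k+1}=(\widetilde\Phi+DK_0)w_k+\widetilde\Phi v_k,\qquad
\|v_{k+1}\|\le C\varepsilon(\|w_k\|+\|v_k\|),
\]
with $C$ independent of $\varepsilon$. By \eqref{K0}, there is an equivalent norm $|\cdot|$, independent of $\varepsilon$, in which $\widetilde\Phi+DK_0$ has norm $\kappa<1$. Then
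\[
|w_{k+1}|+\varepsilon^{-1/2}|v_{k+1}|\le(\kappa+C\sqrt\varepsilon)\big(|w_k|+\varepsilon^{-1/2}|v_k|\big),\qquad k>k_0.
\]
Fix $\varepsilon$ with $\kappa+C\sqrt\varepsilon<1$. The norms of $w_{k_0+1}$ and $v_{k_0+1}$ are at most $C(\varepsilon)\|y_{k_0}\|$, uniformly in $k_0$. Hence \eqref{Msigma} is stable, and Step 1 finishes the proof.\qed

\begin{remark}\label{real}
If \eqref{sys} is the complexification of a real system, the gains in Theorems \ref{thA} and \ref{thB} can be chosen real. The LQ feedback of a real pair is real. In Section \ref{pfA}, use cosines and sines in Step 1, and real parts of the elements of $\RR$ afterwards. In Lemma \ref{select}, the vectors $x_j$ can be taken real, because restriction to real vectors reduces an operator norm by at most a factor $\sqrt2<3/2$. In Section \ref{pfB}, $\Pi$ and $P$ are then real and $\UU^0$ is invariant under conjugation. The operator $L$ of Step 3 and the operators $Q_1$ and $Q$ can be replaced by their real parts.
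\end{remark}

\subsection{Proof of Theorem \ref{thC}}
For a $\tau$-periodic gain $F$, put
\[
\Delta(\theta):=\int_0^TS(T-t)BF(\theta+t)\,dt,\qquad
\Xi_j(\theta):=\big(\Phi+\Delta(\theta+(j-1)T)\big)\cdots\big(\Phi+\Delta(\theta)\big),
\]
with $\Xi_0:=I$. Each of these functions is bounded, $\tau$-periodic and strongly continuous, because translations act continuously on $L^2(\mathbb R/\tau\mathbb Z;U)$. Also $\Xi_j(kT)=M_{k+j-1}\cdots M_k$.

\medskip\noindent\emph{Step 1. Proof of (i).}

Take $A=\ii H$; for $A=-\ii H$, reverse the signs of all frequencies below. Suppose that $F$ is $T$-stabilizing. For some $N$ we have $\|\Xi_N(kT)\|\le1/2$ for all $k\in\mathbb N$. The points $kT$ are dense modulo $\tau$, so
\begin{equation}\label{half}
\|\Xi_N(\theta)\|\le1/2,\qquad\theta\in\mathbb R.
\end{equation}
The Fourier coefficients $F_\nu$ of $F$ satisfy $\sum_{\nu\in\Gamma_\tau}\|F_\nu y\|^2\le C\|y\|^2$, and $\Delta(\theta)y=\sum_\nu e^{\ii\nu\theta}D_\nu F_\nu y$. For $\beta\ge0$, let $P_\beta:=\chi_{[\beta,\infty)}(H)$. Then $P_0=I$, and $P_\beta\ne0$ since $H$ is unbounded. The spectral theorem gives
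\[
\|P_\beta D_\nu\|\le\frac{2\|B\|}{\beta-\nu},\qquad\nu<\beta.
\]
For $b\ge1$, let $\Delta_{\beta,b}$ be obtained from $P_\beta\Delta$ by deleting the terms with $\nu<\beta-b$. By the Cauchy--Schwarz inequality, the deleted series converges uniformly in $\theta$, and
\[
\sup_\theta\|P_\beta\Delta(\theta)-\Delta_{\beta,b}(\theta)\|\le Cb^{-1/2},
\]
with $C$ independent of $\beta$ and $b$. By \eqref{duh},
\[
P_\beta(\Xi_N(\theta)-\Phi^N)=\sum_{j=0}^{N-1}\Phi^{N-1-j}P_\beta\Delta(\theta+jT)\,\Xi_j(\theta).
\]
On the right, replace $P_\beta\Delta$ by $\Delta_{\beta,b}$, and replace each $\Delta$ inside $\Xi_j$ by $\Delta_{0,b}$. The error is at most $Cb^{-1/2}$, again with $C$ independent of $\beta$ and $b$.

Lower bounds for the frequencies add when strongly continuous periodic operator functions are multiplied. To see this, apply the right factor to a vector and approximate the result uniformly by its Fej\'er means. So the new sum has only frequencies at least $\beta-Nb$. For $\beta=Nb+1$, its mean over a period is zero. Taking means and using \eqref{half}, we get
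\[
1=\|P_\beta\Phi^N\|\le\tfrac12+Cb^{-1/2}.
\]
This is impossible for large $b$.

\medskip\noindent\emph{Step 2. Proof of (ii).}

We do the computation for arbitrary $T,\tau>0$. For $A=\pm\ii H$ and $B=I$, inequality \eqref{W} with $\Lambda=\Gamma_\tau$ reads
\begin{equation}\label{w}
(1-\delta)\|\varphi\|^2\le CN\langle w(\pm H)\varphi,\varphi\rangle,\qquad
w(\xi):=\sum_{\nu\in\Gamma_\tau}\Big|\int_0^Te^{\ii(\nu-\xi)t}dt\Big|^2.
\end{equation}
The function $w$ is continuous and $2\pi/\tau$-periodic. It vanishes at $\xi$ exactly when $\xi+\Gamma_\tau\subset\Gamma_T\setminus\{0\}$. Such a $\xi$ exists exactly when $\Gamma_\tau$ is a proper subgroup of $\Gamma_T$, that is, when $T/\tau\in\{2,3,\dots\}$. For every other ratio, $\inf w>0$, and \eqref{w} holds with a suitable $C$.

\medskip\noindent\emph{Step 3. Proof of (iii).}

Let $V$ exchange the two components of the state. Then $VS(t)=S(-t)V$, so $(S(t)V)^2=I$ for $t\in\mathbb R$. Take $g\in C_c^\infty(\mathbb R)$ equal to $1$ near $0$. Let $Z$ and $F$ be the sums of all translates by $\tau\mathbb Z$ of
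\[
g(t)S(t)V+g(t-2T)S(t+T)V\quad\text{and}\quad g'(t)S(t)V+g'(t-2T)S(t+T)V,
\]
respectively. Direct integration gives $\Delta(\theta)=Z(\theta+T)-\Phi Z(\theta)$. The points $0,T,2T$ are distinct modulo $\tau$. If $g$ has small enough support, then for $\theta$ near $0$,
\[
Z(\theta)=S(\theta)V,\qquad Z(\theta+T)=0,\qquad Z(\theta+2T)=S(\theta+3T)V.
\]
For these $\theta$,
\[
\Xi_2(\theta)=\big(\Phi+S(\theta+3T)V\big)\Phi\big(I-S(\theta)V\big)=\Phi^2\big(I+S(\theta)V\big)\big(I-S(\theta)V\big)=0.
\]
The points $kT$ return to this neighbourhood, modulo $\tau$, with bounded gaps. So all sufficiently long products of consecutive $M_k$ vanish, and $F$ is $T$-stabilizing.\qed

\subsection{Proof of Corollary \ref{cor}}
By Theorem \ref{thB}, $\DP_{T,\tau}$-stabilizability implies $\WW_{T,\Gamma_\tau}$. Bessel's inequality on intervals of length at most $\tau$ shows that $\WW_{T,\Gamma_\tau}$ implies \eqref{cont}. This proves the first assertion.

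Let $\tau\ge T$, and suppose that $A+BK$ generates an exponentially stable semigroup $S_K(\cdot)$. The formula
\begin{equation}\label{SK}
S(t)=S_K(t)-\int_0^tS(s)BKS_K(t-s)\,ds
\end{equation}
gives \eqref{cont} with $t_0=NT$ for large $N$. By Parseval's identity, the double sum in \eqref{W} with $\Lambda=\Gamma_\tau$ equals $\tau\int_0^{NT}\|B^*S(t)^*\varphi\|^2dt$. So $\WW_{T,\Gamma_\tau}$ holds, and Theorem \ref{thB} applies if $\tau/T$ is rational.

If $\tau/T$ is irrational, the system $(\ii H,I)$ of Theorem \ref{thC} is a counterexample, since $K=-I$ stabilizes it.

If $\tau<T$, take $Y=U=L^2(\mathbb R/T\mathbb Z)$ and $S(t)y=y(\cdot-t)$, and let $B$ be multiplication by $\chi_{(0,\varepsilon)}$ with $0<\varepsilon<T-\tau$. Then $\int_0^T\|B^*S(t)^*\varphi\|^2dt=\varepsilon\|\varphi\|^2$, so \eqref{cont} holds. Choose $0\ne\phi\in C_c^\infty(\varepsilon,T-\tau)$, and let $\varphi:=\phi-\phi(\cdot-\tau)\ne0$ on $(0,T)$. For $x\in(0,\varepsilon)$ and $\nu\in\Gamma_\tau$,
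\[
\int_0^Te^{\ii\nu t}\varphi(x+t)\,dt=e^{-\ii\nu x}(1-e^{\ii\nu\tau})\int_{\mathbb R}e^{\ii\nu s}\phi(s)\,ds=0.
\]
Since $S(T)=I$, \eqref{W} would give $\|\varphi\|^2\le\delta\|\varphi\|^2$. So this system is not $\DP_{T,\tau}$-stabilizable.\qed

\section{Applications}
\subsection{Some properties of the $\DP_{T,\tau}$-stabilizability}
The hypothesis of the next theorem holds when $B$ is compact, and when the semigroup is analytic or eventually compact.

\begin{theorem}\label{thD}
Suppose that $t\mapsto S(t)B$ is norm continuous on $[t_1,\infty)$ for some $t_1\ge0$. Then, for all $T,\tau>0$, $\DP_{T,\tau}$-stabilizability is equivalent to $\WW_{T,\Gamma_\tau}$. If $T/\tau\notin\{2,3,\dots\}$, both are equivalent to $\CC$-stabilizability.
\end{theorem}
\begin{proof}
Theorem \ref{thB} and Corollary \ref{cor} cover the case $T/\tau\in\mathbb N^+$. We have also seen that $\DP_{T,\tau}$-stabilizability implies $\WW_{T,\Gamma_\tau}$, which implies $\CC$-stabilizability. For $T/\tau\notin\mathbb N^+$ we have $\Gamma_\tau\not\subset\Gamma_T$. So it suffices to deduce Theorem \ref{thA}(iii) from $\CC$-stabilizability.

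Let $\RR$ and $d$ be as in Step 2 of Section \ref{pfA}. For $s\ge t_1$ and $L\in\LL(Y;U)$, the operator $S(s)BL$ is the norm limit of the averages $\varepsilon^{-1}\int_s^{s+\varepsilon}S(t)BL\,dt$, so it lies in $\RR$. Approximating $S(t_1+\cdot)B$ uniformly on $[0,t]$ by step functions formed from its values, we get
\[
\int_0^tS(t_1+s)BKS_K(t-s)\,ds\in\RR.
\]
By \eqref{SK}, $d(t_1+t)\le\|S(t_1)S_K(t)\|\to0$. Now apply \eqref{dzero}.
\end{proof}

\begin{corollary}
If \eqref{sys} is $\DC_{T_0}$-stabilizable for one $T_0>0$, then $\mathcal P_{\Gamma_\tau}$ contains a $T$-stabilizing gain whenever $T/\tau\notin\mathbb N^+$.
\end{corollary}
\begin{proof}
Theorem \ref{thA} for $(T_0,\{0\})$ gives its statement (iii). Apply the theorem again for $(T,\Gamma_\tau)$.
\end{proof}

\subsection{Examples}
We return to two examples of \cite[Section 4.2]{LWY} and determine all admissible pairs of periods.

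\medskip\noindent\textbf{Example 1.} \emph{(Harmonic oscillator.)} The system $y_1'=y_2$, $y_2'=-y_1+u$ is $\DC_T$-stabilizable exactly when $T\notin\pi\mathbb N^+$ \cite{LWY}.

\begin{theorem}
This system fails to be $\DP_{T,\tau}$-stabilizable if and only if $T/\tau\in\mathbb N^+$, $T\in2\pi\mathbb N^+$ and $\tau\notin2\pi\mathbb N^+$.
\end{theorem}
\begin{proof}
The system is controllable, so Theorem \ref{thD} covers $T/\tau\notin\mathbb N^+$. Let $T=p\tau$ with $p\in\mathbb N^+$. By \eqref{ident} with $q=1$ and by controllability, $\|D^*\varphi\|$ is comparable to $\|G_1\varphi\|$. The normal matrix $G_1$ has the conjugate eigenvalues $\sum_{j=0}^{p-1}e^{\pm\ii j\tau}$. It is zero if $e^{\ii T}=1\ne e^{\ii\tau}$, and invertible otherwise. Since $\Phi$ is unitary, $\WW_{T,\Gamma_\tau}$ fails in the first case and holds in the second. Theorem \ref{thB} gives the result.
\end{proof}

\noindent\textbf{Example 2.} \emph{(Schr\"odinger equation.)} The system $\ii\partial_ty+\partial_x^2y=u$, with $Y=U=L^2(\mathbb R;\mathbb C)$, is $\CC$-stabilizable and is never $\DC_T$-stabilizable \cite{LWY}.

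\begin{theorem}
With complex-linear gains, this system is $\DP_{T,\tau}$-stabilizable if and only if $T/\tau\in\mathbb Q\setminus\{2,3,\dots\}$.
\end{theorem}
\begin{proof}
Here $A=-\ii H$ with $H=-\partial_x^2$, and $B=-\ii I$. Theorem \ref{thC}(i) excludes irrational ratios. For rational ratios, Theorem \ref{thB} reduces the question to \eqref{w}. The spectrum of $-H$ is $(-\infty,0]$, and $w$ is continuous and periodic. Hence \eqref{w} holds for some constants exactly when $w$ has no zero, that is, when $T/\tau\notin\{2,3,\dots\}$.
\end{proof}

\end{document}
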